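# Minimal affine limiting programs for pseudo-singularly perturbed linear programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study linear programs with $m$ equations and $n>m$ nonnegative variables whose data depend linearly on a parameter $\varepsilon\downarrow0$. Under boundedness, full rank and a lexicographic Slater condition of order $k\ge1$, Avrachenkov, Burachik, Filar and Gaitsgory obtained the limiting optimal value from an $\varepsilon$-free linear program with $(k+1)m$ equations. We determine how far this number can be reduced. Among formulations whose coefficients are affine in the data, chosen for each instance from a fixed countable family, the least worst-case number of data-dependent constraints is exactly
$$m+(m-1)\min\{k,\lceil m/2\rceil\}.$$
The lower bound allows integer variables and any number of data-independent linear constraints. We also confirm the conjecture of these authors that their lexicographic Slater condition does not imply their extended Slater condition.

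## 1 Introduction

The optimal value of a linear program may jump when its coefficient matrix is perturbed. A classical cause is a change of rank [4], [10]. Avrachenkov, Burachik, Filar and Gaitsgory [1] studied the *pseudo-singular* case, in which the rank is preserved but the Slater condition is lost in the limit. They recovered the limiting value by appending $k$ layers of $m$ equations to the unperturbed problem. The one-layer construction was later applied to Markov decision processes [2].

The augmented program is $k+1$ times as large as the original one. In this paper we ask whether some other formulation can avoid this growth.

Specifically, consider
$$F^*(\varepsilon)=\max\{\langle c^{(0)}+\varepsilon c^{(1)},x\rangle : x\in\theta(\varepsilon)\},\qquad \theta(\varepsilon)=\{x\in\mathbb R^n: A(\varepsilon)x=b(\varepsilon),\ x\ge0\},\tag{1.1}$$
where $A(\varepsilon)=A^{(0)}+\varepsilon A^{(1)}\in\mathbb R^{m\times n}$ and $b(\varepsilon)=b^{(0)}+\varepsilon b^{(1)}$. The integers $n>m\ge1$ are fixed throughout. We identify an instance with its data $D=(A^{(0)},A^{(1)},b^{(0)},b^{(1)},c^{(0)},c^{(1)})$.

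Following [1], a vector $x^0$ is *limiting optimal* if it lies in the Painlevé–Kuratowski limit $\lim_{\varepsilon\downarrow0}\theta(\varepsilon)$ and $\langle c^{(0)},x^0\rangle=\lim_{\varepsilon\downarrow0}F^*(\varepsilon)$. A linear program is a *limiting LP* if the $x^0$-part of each of its optimal solutions is limiting optimal.

A lower bound must restrict how the coefficients are obtained from $D$, since otherwise the answer could itself serve as a coefficient. The construction in [1] first selects certain index sets and then copies the data into a fixed pattern. The next two definitions allow considerably more.

**Definition 1.1** *A* template *is a linear program, possibly with integer variables, whose coefficients are affine functions of $D$ and of $t\ge0$ auxiliary numbers. Each auxiliary number is a product or a quotient of two affine functions of $D$ and of the preceding auxiliary numbers. The* size *of the template is $t$ plus the number of constraints having a nonconstant coefficient or right-hand side. The template is* affine *if $t=0$.*

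**Definition 1.2** *For a class $\mathcal C$ of instances, $\mu(\mathcal C)$ is the least $M$ for which there is a countable family of templates of size at most $M$ with the following property: at every $D\in\mathcal C$, some member of the family is defined and has an optimal solution of value $\lim_{\varepsilon\downarrow0}F^*(\varepsilon)$.*

The rule that selects the template is unrestricted. The programs of [1] form a finite family of affine templates of size $(k+1)m$.

We prove that, under the assumptions of [1], this worst-case size can be lowered by exactly $k$ when $1\le k\le\lceil m/2\rceil$. For larger $k$, under the lexicographic Slater condition, the optimal size stays at $m+(m-1)\lceil m/2\rceil$.

We know of no earlier lower bound of this kind for limiting LPs. Extension complexity [12] cannot supply ours: by (2.2) below, each individual limit set has a lift with only $n$ inequalities. We use instead the Hessian method that Mignon and Ressayre [9] introduced for determinantal complexity (see [7], [8], [11] for later work). That method is usually applied to a polynomial known on the whole space. Here the value is prescribed only on a lower-dimensional set of data, and a template may behave arbitrarily elsewhere. The main step is therefore to bound the rank of the Hessian of *every* smooth extension of the limiting value.

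Section 2 recalls the Slater conditions and states the lower bound (Theorem 2.1), which is proved in Section 3. Section 4 gives matching constructions (Theorem 4.1) and the exact formula (Corollary 4.1). Section 5 settles the conjecture in [1, Remark 5.7].

## 2 Lower bound under the extended Slater condition

We use two assumptions from [1].

**Assumption $(H_0)$:** *For small $\varepsilon>0$, the sets $\theta(\varepsilon)$ are nonempty and uniformly bounded.*

**Assumption $(H_1)$:** $\operatorname{rank}A^{(0)}=m$.

Identify $(x^0,\dots,x^k)$ with the polynomial $x(\varepsilon)=\sum_{l=0}^k\varepsilon^lx^l$. The *layered system of order $k$* consists of the $(k+1)m$ equations expressing
$$A(\varepsilon)x(\varepsilon)\equiv b(\varepsilon)\pmod{\varepsilon^{k+1}}.\tag{2.1}$$

Define $\Theta_k$ and $J_k$ recursively for $k\ge0$. The set $\Theta_k$ consists of the solutions of (2.1) with $x_j^l\ge0$ whenever $0\le l\le k$ and $j\notin\bigcup_{i<l}J_i$. The set $J_k$ consists of those $j\notin\bigcup_{i<k}J_i$ for which $x_j^k>0$ at some point of $\Theta_k$. The *extended Slater condition* ES-$k$ holds if $J_k\neq\emptyset$, the sets $J_0,\dots,J_k$ cover $\{1,\dots,n\}$, and some point of $\Theta_k$ has $x_j^l>0$ for all $l\le k$ and $j\in J_l$.

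Let $\Xi_k$ be the set of solutions of (2.1) with $x(\varepsilon)\ge0$ for all small $\varepsilon>0$. The *lexicographic Slater condition* LS-$k$ holds if one of them has $x(\varepsilon)>0$ for all small $\varepsilon>0$.

We need the following results.

**(F1)** [1, Proposition 5.3] ES-$k$ implies LS-$k$.

**(F2)** [1, Lemmas 5.5, 5.6 and Theorem 5.3] Assume $(H_0)$, $(H_1)$ and LS-$k$. Let $w_j$ be the least $l$ such that $x_j^l>0$ at some point of $\Xi_k$. Then the closure of $\Xi_k$ is described by (2.1) and
$$x_j^l=0\quad(l<w_j),\qquad x_j^{w_j}\ge0,\qquad j=1,\dots,n.\tag{2.2}$$
It contains a point with all $x_j^{w_j}>0$, and its projection onto $x^0$ is $\lim_{\varepsilon\downarrow0}\theta(\varepsilon)$. Maximizing $\langle c^{(0)},x^0\rangle$ over it is a limiting LP.

Let $\mathcal E_k$ be the class of instances satisfying $(H_0)$, $(H_1)$ and ES-$k$. Define $\mathcal L_k$ in the same way with LS-$k$. Under $(H_1)$, a solution of (2.1) extends to every higher order. Together with (F1), this gives
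$$\mathcal E_k\subset\mathcal L_k\subset\mathcal L_{k+1}.\tag{2.3}$$

**Example 2.1** Let $\alpha>\beta>0$, and maximize $x_1$ subject to $x\geq 0$ and
$$x_1+x_2=1,\qquad (1+\varepsilon\alpha)x_1+x_2+x_3=1+\varepsilon\beta.$$
Since $x_3=\varepsilon(\beta-\alpha x_1)$, the limiting value is $\beta/\alpha$, whereas $F^*(0)=1$. The instance lies in $\mathcal E_1$, and its layered system has four equations. Once $x_3^0=0$ is imposed, the first two coincide, so three are enough. The next theorem shows that, for $m=2$, size two does not suffice for the whole class $\mathcal E_1$.

**Theorem 2.1** *If $1\le k\le\lceil m/2\rceil$, then*
$$\mu(\mathcal E_k)\ge(k+1)m-k.$$

**Remark 2.1** The theorem applies already when $n=m+1$, in which case the perturbed feasible sets are line segments. It concerns exact values only. Setting $\varepsilon=1/j$ in (1.1) gives templates of size $m$ whose values converge to the limiting value.

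## 3 Proof of Theorem 2.1

We begin with a restriction that every small template obeys.

**Lemma 3.1** *For each template of size at most $M$, there is a countable set of functions $g$ with the following properties.*

*(i) Each $g$ is smooth on an open set of data, and its Hessian has rank at most $2M$ there.*

*(ii) If the template is defined and has an optimal solution at $D$, then its optimal value is $g(D)$ for one of these functions.*

**Proof.** Suppose first that the template is affine. Substitute values for its integer variables, which can be done in countably many ways. What remains is a linear program in variables $u$ with objective $r_0(D)+\langle r(D),u\rangle$.

Form a square system $S(D)u=z(D)$ by turning some constraints into equations and appending some equations $u_j=0$. There are finitely many choices. On the set where $\det S(D)\ne0$, put
$$g(D)=r_0(D)+\langle r(D),S(D)^{-1}z(D)\rangle.$$
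A solvable linear program is optimized on a minimal face, which is an affine subspace defined by independent active constraints. These can be completed to a nonsingular system by equations $u_j=0$. This proves (ii).

Fix $D$ in the domain of $g$ and let $u=S(D)^{-1}z(D)$. At most $M$ rows of the system depend on the data. Hence $\{D':S(D')u=z(D')\}$ is an affine subspace through $D$ of codimension at most $M$. Near $D$, the function $g$ is affine on this subspace. A quadratic form that vanishes on a subspace of codimension at most $M$ has rank at most $2M$, which proves (i).

If there are $t$ auxiliary numbers, first treat them as independent data. The resulting Hessians have rank at most $2(M-t)$. Then substitute their definitions, starting from the last one. By the chain rule, each substitution pulls back the previous Hessian and adds a multiple of the Hessian of a function of two affine forms. The rank therefore grows by at most two at each step. $\square$

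We now construct the difficult instances. Put $d=m-k$, so that $d\ge k-1$. Label the standard basis of $\mathbb R^{m+1}$ as $f_0,\dots,f_{k-1},e_0,\dots,e_d$, and that of $\mathbb R^m$ as $p_1,\dots,p_k,q_1,\dots,q_d$. With $p_0=q_0=q_{d+1}=0$, define $K(\varepsilon)=K_0+\varepsilon K_1$ by
$$K_0f_j=-p_j,\quad K_1f_j=p_{j+1},\qquad K_0e_j=-q_j,\quad K_1e_j=q_{j+1}.\tag{3.1}$$
This is a pencil in Kronecker form [5], with one Jordan block and one singular block. The matrix $K_0$ has range $p_k^\perp$ and kernel $\operatorname{span}\{e_0,f_0\}$.

For $e(\varepsilon)=\sum_{j=0}^d\varepsilon^je_j$ and $y(\varepsilon)=\sum_{i=1}^k\varepsilon^{k-i}p_i^T$, we have
$$K(\varepsilon)e(\varepsilon)=0,\qquad y(\varepsilon)K(\varepsilon)=\varepsilon^kf_0^T.\tag{3.2}$$
Moreover,
$$K(\varepsilon)\sum_{j<i}\varepsilon^jf_j=\varepsilon^ip_i,\qquad K(\varepsilon)\sum_{j\ge i}\varepsilon^{j-i}e_j=-q_i.$$
Hence for every $a\in\mathbb R^m$ there is a polynomial vector $\phi_a$, linear in $a$, such that
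$$K(\varepsilon)\phi_a(\varepsilon)=\varepsilon^ka,\qquad\phi_a(0)=\langle p_k,a\rangle f_0.\tag{3.3}$$
In particular, for $\varepsilon\ne0$ the matrix $K(\varepsilon)$ has rank $m$, and $e(\varepsilon)$ spans its kernel.

Let $\mathcal Z$ be the vector space of triples $\zeta=(P,Q,\gamma)$, where $P$ and $Q$ are square matrices of orders $m$ and $m+1$, and $\gamma$ is a row vector with $\gamma e_0=0$. Define
$$\pi(\zeta)=(PK_0Q,\ PK_1Q,\ \gamma Q).$$
Given any triple $(E_0,E_1,\eta)$ of this format, write
$$E_0+\varepsilon E_1=[B(\varepsilon),-b(\varepsilon)],\qquad\eta=(c^T,-v),$$
and associate with it the instance
$$\max\Big\{\langle c,x\rangle:\ B(\varepsilon)x-\Big(\sum_{j=1}^{n-m}s_j\Big)p_k=b(\varepsilon),\ \ x\in\mathbb R^m_+,\ s\in\mathbb R^{n-m}_+\Big\}.\tag{3.4}$$
Its data $D(E_0,E_1,\eta)$ are affine in the triple and do not involve $v$.

**Lemma 3.2** *There is a nonempty open set $U\subset\mathcal Z$ such that, for every $\zeta\in U$, the matrices $P,Q$ are invertible, $\gamma f_0\ne0$, and the instance $D(\pi(\zeta))$ lies in $\mathcal E_k$ and has limiting value $v$.*

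**Proof.** Let $\mathbf 1$ denote the all-ones vector. Start from the point with $P=I$, $\gamma=-f_0^T$, and an invertible $Q$ satisfying $Q(\mathbf 1,1)=e_0$ and $Q(-\mathbf 1,0)=f_0$.

For $\zeta$ near this point, put $a=P^{-1}p_k$. Let $(\bar x(\varepsilon),1)$ be $Q^{-1}e(\varepsilon)$ divided by its last coordinate. Obtain $(\bar z(\varepsilon),0)$ from $Q^{-1}\phi_a(\varepsilon)$ by subtracting a multiple of $(\bar x(\varepsilon),1)$. Both vectors are analytic at $\varepsilon=0$, and
$$B(\varepsilon)\bar x(\varepsilon)=b(\varepsilon),\qquad B(\varepsilon)\bar z(\varepsilon)=\varepsilon^kp_k.$$
At the starting point, $\bar x(0)=\mathbf 1$, $\bar z(0)=-\mathbf 1$ and $\langle c,\bar z(0)\rangle=-1$. By continuity, there is an open neighborhood $U$ on which $P,Q$ are invertible and
$$\gamma f_0\ne0,\quad\langle p_k,a\rangle\ne0,\quad\bar x(0)>0,\quad\bar z(0)<0,\quad\langle c,\bar z(0)\rangle<0.\tag{3.5}$$

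Fix $\zeta\in U$. For small $\varepsilon>0$, the kernel of $[B(\varepsilon),-b(\varepsilon)]$ is spanned by $(\bar x(\varepsilon),1)$, so $B(\varepsilon)$ is invertible. The feasible points of (3.4) are therefore given by
$$x=\bar x(\varepsilon)+\tau\bar z(\varepsilon)\ge0,\qquad s\ge0,\qquad\sum_js_j=\varepsilon^k\tau.\tag{3.6}$$
By (3.5), Assumption $(H_0)$ holds and $\tau=0$ is optimal. Since $Q(\bar x(0),1)$ is a multiple of $e_0$ and $\gamma e_0=0$, the limiting value is $\langle c,\bar x(0)\rangle=v$.

As $b(0)=B(0)\bar x(0)$, the range of $B(0)$ is the hyperplane $P(p_k^\perp)$. This hyperplane does not contain $p_k$, because $\langle p_k,a\rangle\ne0$. Thus $(H_1)$ holds.

It remains to check ES-$k$. Let $(x(\varepsilon),s(\varepsilon))$ solve the layered system of order $l<k$, and put $\sigma=\sum_js_j$. Then
$$K(\varepsilon)Q(x(\varepsilon),1)\equiv\sigma(\varepsilon)a\pmod{\varepsilon^{l+1}}.$$
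Multiply by $y(\varepsilon)$. By (3.2) and $y(0)a\neq0$, we get $\sigma\equiv0\pmod{\varepsilon^{l+1}}$. By induction on $l$, the sign constraints in $\Theta_l$ force $s^l=0$, so no index of $s$ belongs to $J_l$ for $l<k$.

Now take a small $\tau>0$ in (3.6), with all $s_j$ equal. The Taylor coefficients of this solution give a point of $\Theta_k$ with $x^0>0$ and $s^k>0$. Hence $J_0$ consists of the indices of $x$, $J_k$ consists of those of $s$, and ES-$k$ holds. $\square$

The next lemma is the main step. Its proof shows that the gradient of any smooth equation for the image of $\pi$, if it involves $\eta$, contains a solution of a layered system of order $k$. This forces the Hessian to have large rank.

**Lemma 3.3** *Let $\zeta_*\in U$, and let $h(E_0,E_1,\eta)$ be smooth near $\pi(\zeta_*)$. Suppose that $h\circ\pi$ vanishes near $\zeta_*$ and that $\partial h/\partial\eta\ne0$ at $\pi(\zeta_*)$. Then the Hessian of $h$ at $\pi(\zeta_*)$ has rank at least $2((k+1)m-k)$.*

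**Proof.** *Step 1: normalization.* Write $\zeta_*=(P_*,Q_*,\gamma_*)$. The rows of $K_0$ span the annihilator of $e_0$ and $f_0$. Hence $\gamma_*=\tau f_0^T+\lambda K_0$ for a row vector $\lambda$ and a scalar $\tau\ne0$. The invertible linear map
$$T(E_0,E_1,\eta)=(P_*E_0Q_*,\ P_*E_1Q_*,\ (\tau\eta+\lambda E_0)Q_*)$$
satisfies $T\pi(P,Q,\gamma)=\pi(P_*P,\ QQ_*,\ \tau\gamma+\lambda PK_0)$. Replacing $h$ by $h\circ T$ preserves the rank of the Hessian and the condition $\partial h/\partial\eta\neq0$. We may therefore work at $\zeta_*=(I,I,f_0^T)$.

Let $\ell$ and $H$ be the differential and the Hessian of $h$ at $\pi(\zeta_*)$. For $\dot\zeta=(\dot P,\dot Q,\dot\gamma)\in\mathcal Z$, we have $\pi(\zeta_*+\dot\zeta)=\pi(\zeta_*)+\pi_1+\pi_2$, where
$$\pi_1=(\dot PK_0+K_0\dot Q,\ \dot PK_1+K_1\dot Q,\ \dot\gamma+f_0^T\dot Q),\qquad\pi_2=(\dot PK_0\dot Q,\ \dot PK_1\dot Q,\ \dot\gamma\dot Q).$$
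Expanding $h\circ\pi=0$ to second order gives
$$\ell(\pi_1)=0,\qquad H(\pi_1,\pi_1)=-2\ell(\pi_2).\tag{3.7}$$

*Step 2: the gradient.* Write $\ell(E_0,E_1,\eta)=\operatorname{tr}(\Lambda_0E_0+\Lambda_1E_1+\xi\eta)$, where $\xi\ne0$ is a column vector. Varying $\dot\gamma$ in the first equation of (3.7) shows that $\xi$ is a multiple of $e_0$. Rescale $h$ so that $\xi=-e_0$. Varying $\dot P$ and $\dot Q$ then gives
$$K_0\Lambda_0+K_1\Lambda_1=0,\qquad\Lambda_0K_0+\Lambda_1K_1=e_0f_0^T.\tag{3.8}$$

Put $X_0=e_0$ and $X_i=\Lambda_0p_i$ for $1\le i\le k$. Applying the second identity in (3.8) to $f_{i-1}$ yields $\Lambda_1p_i=X_{i-1}$. Applying the first to $p_i$ now yields
$$K_0X_i+K_1X_{i-1}=0,\qquad i=1,\dots,k.\tag{3.9}$$
The $q_j$-coordinate of (3.9) reads $\langle e_j,X_i\rangle=\langle e_{j-1},X_{i-1}\rangle$. Thus, for $i\le\min\{k,d\}$, we have $\langle e_i,X_i\rangle=1$ and $\langle e_j,X_i\rangle=0$ for $j>i$. In particular,
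$$X_0,\dots,X_{\min\{k,d\}}\ \text{ are linearly independent.}\tag{3.10}$$

*Step 3: the Hessian.* We have $\ell(\pi_2)=\operatorname{tr}(\Psi(\dot P,\dot\gamma)\dot Q)$, where $\Psi$ is the linear map
$$\Psi(\dot P,\dot\gamma)=\Lambda_0\dot PK_0+\Lambda_1\dot PK_1-e_0\dot\gamma.$$
This quadratic form pairs the two independent groups of variables $(\dot P,\dot\gamma)$ and $\dot Q$, so its rank is $2\dim\operatorname{im}\Psi$. By (3.7), it suffices to prove that $\dim\operatorname{im}\Psi\ge(k+1)m-k$.

Restrict $\Psi$ to $\dot P=\sum_{i=1}^kp_i\rho_i$, where the $\rho_i$ are arbitrary row vectors of length $m$. The variables $(\rho_1,\dots,\rho_k,\dot\gamma)$ range over a space of dimension $(k+1)m$. With $\rho_{k+1}=0$,
$$\Psi=\sum_{i=0}^kX_i\omega_i,\qquad\omega_0=\rho_1K_1-\dot\gamma,\qquad\omega_i=\rho_iK_0+\rho_{i+1}K_1\quad(1\le i\le k).$$

We claim that $\Psi=0$ forces all $\omega_i=0$. This is immediate if $X_0,\dots,X_k$ are independent. Otherwise, (3.10) and $d\ge k-1$ imply that $d=k-1$ and $X_k=\sum_{i<k}\alpha_iX_i$. Then $\Psi=0$ gives
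$$\omega_i=-\alpha_i\omega_k,\qquad i<k.\tag{3.11}$$
Let $(u_0,\dots,u_{k-1})$ be either $(f_0,\dots,f_{k-1})$ or $(e_0,\dots,e_{k-1})$. In both cases $K_0u_0=0$ and $K_0u_j+K_1u_{j-1}=0$. Hence, for $0\le r\le k-1$,
$$\sum_{j=0}^r\omega_{k-r+j}u_j=\rho_{k-r}K_0u_0+\sum_{j=1}^r\rho_{k-r+j}(K_0u_j+K_1u_{j-1})=0.$$
By (3.11), this says $\omega_ku_r=\sum_{j<r}\alpha_{k-r+j}\,\omega_ku_j$. Induction on $r$ gives $\omega_ku_r=0$. Since $d=k-1$, the two sequences together form a basis of $\mathbb R^{m+1}$. Thus $\omega_k=0$, and the claim follows from (3.11).

Finally, solve the equations $\omega_i=0$ in the order $i=k,\dots,0$. The left kernel of $K_0$ is one-dimensional, so each equation with $i\ge1$ leaves at most one free parameter in $\rho_i$. The last equation determines $\dot\gamma$. The restricted map therefore has a kernel of dimension at most $k$, and an image of dimension at least $(k+1)m-k$. $\square$

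**Proof of Theorem 2.1.** Consider a countable family of templates of size at most $M$ as in Definition 1.2, with $\mathcal C=\mathcal E_k$. Lemma 3.1 supplies countably many functions $g$. For each of them, let $U_g$ be the set of $\zeta\in U$ at which $g(D(\pi(\zeta)))$ is defined and equals $v$.

By Lemma 3.2, the sets $U_g$ cover $U$. Each is relatively closed in an open set, and so is a countable union of closed sets. By Baire's theorem, some $U_g$ has an interior point $\zeta_*$. For this $g$, put
$$h(E_0,E_1,\eta)=g(D(E_0,E_1,\eta))-v.$$
Then $h\circ\pi=0$ near $\zeta_*$, and $\partial h/\partial v=-1$. By Lemma 3.3, the Hessian of $h$ at $\pi(\zeta_*)$ has rank at least $2((k+1)m-k)$. Since $D$ is affine in the triple, Lemma 3.1 bounds this rank by $2M$. $\square$

**Remark 3.1** The order of the square system in Lemma 3.1 is the number of continuous variables. For affine templates, the bound $(k+1)m-k$ therefore also applies to the worst-case number of continuous variables.

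## 4 Limiting programs of minimal size

We now show that Theorem 2.1 is sharp and that the required size stops growing at $k=\lceil m/2\rceil$. The stabilization of optimal bases used below goes back to Jeroslow [6]. The layered equations for a single basis are familiar from the inversion of analytic matrix functions [3].

**Theorem 4.1** *Let $(H_0)$ hold.*

*(i) Suppose that $(H_1)$ holds and that $k$ is the least order for which LS-$k$ holds. Then $k$ of the equations (2.1) can be deleted from the system (2.1)–(2.2) without changing its solution set. This gives a limiting LP of size at most $(k+1)m-k$.*

*(ii) Without any rank or Slater assumption, there is a limiting LP of size at most $m+(m-1)\lceil m/2\rceil$.*

*In each part, the limiting LP comes from a finite family of affine templates without integer variables. The family depends only on $m$, $n$ and, in (i), $k$.*

**Proof.** (i) By (F2), we may assume $k\ge1$. Work with polynomial vectors modulo $\varepsilon^{k+1}$. Let $\mathcal R$ be the space of all such $m$-vectors. Let $\mathcal X$ be the space of $n$-vectors whose $j$th component is divisible by $\varepsilon^{w_j}$ for every $j$. After the variables fixed at zero in (2.2) are removed, the system (2.1) has rank $\dim\mathcal N$, where $\mathcal N=A(\varepsilon)\mathcal X$. The system is consistent, so it suffices to show that $\dim(\mathcal R/\mathcal N)\ge k$.

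Suppose that this dimension is at most $k-1$. Multiplication by $\varepsilon$ is a nilpotent operator on $\mathcal R/\mathcal N$, and hence $\varepsilon^{k-1}\mathcal R\subset\mathcal N$. Choose $u\in\mathcal X$ with $A(\varepsilon)u=\varepsilon^{k-1}A(\varepsilon)\mathbf 1$. By (F2), there is a solution $\hat x$ of (2.1)–(2.2) with all $\hat x_j^{w_j}>0$. Then
$$x'=\hat x+\delta(\varepsilon^{k-1}\mathbf 1-u)$$
also solves (2.1).

Take $\delta>0$ small. If $w_j<k$, the first nonzero coefficient of $x'_j$ is positive and has order $w_j$. If $w_j=k$, then $x_j'=\delta\varepsilon^{k-1}+O(\varepsilon^k)$. Truncating $x'$ at order $k-1$ establishes LS-$(k-1)$, a contradiction.

(ii) Some fixed set of rows is a row basis of $A(\varepsilon)$ for all small $\varepsilon>0$. Since $\theta(\varepsilon)\ne\emptyset$, the other equations may be discarded. The claimed bound increases with $m$, so we may assume that $A(\varepsilon)$ has rank $m$ for small $\varepsilon>0$.

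Basic solutions are rational functions of $\varepsilon$. The sets of feasible bases and of optimal bases are therefore constant for small $\varepsilon>0$. By $(H_0)$, the feasible basic solutions are analytic at zero and $\theta(\varepsilon)$ is their convex hull. In particular, $\lim_{\varepsilon\downarrow0}\theta(\varepsilon)$ exists.

Let $B(\varepsilon)$ be an optimal basis matrix, and put $\bar x=B^{-1}b$. The vector $\bar x(0)$, padded with zeros, is limiting optimal. It suffices to find a small consistent linear system, affine in $D$, that forces $x^0=\bar x(0)$ on the basic coordinates. We then fix the nonbasic coordinates at zero and maximize $\langle c^{(0)},x^0\rangle$. Let $r\le m$ be the order of vanishing of $\det B(\varepsilon)$ at zero.

*Case $r\le\lceil m/2\rceil$.* Use the system
$$B(\varepsilon)x(\varepsilon)\equiv b(\varepsilon)\pmod{\varepsilon^{r+1}}.$$
The Taylor polynomial of $\bar x$ solves it. Since $B(\varepsilon)^{-1}=O(\varepsilon^{-r})$, every solution has $x^0=\bar x(0)$. The Smith form of $B$ over the ring of power series is $\operatorname{diag}(\varepsilon^{\kappa_i})$ with $\sum_i\kappa_i=r$, so the system has rank $(r+1)m-r$. Keep that many independent equations. Their number is at most $m+(m-1)\lceil m/2\rceil$.

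*Case $r>\lceil m/2\rceil$.* By Cramer's rule, $\det B$ and the components of $(\det B)\bar x$ are polynomials of degree at most $m$. All are divisible by $\varepsilon^r$, because $\bar x$ is bounded. Hence the polynomial identity
$$B(\varepsilon)x(\varepsilon)=\nu(\varepsilon)b(\varepsilon),\qquad\deg x,\ \deg\nu\le m-r,\qquad\nu(0)=1,\tag{4.1}$$
has a solution with $\nu$ scalar. Every solution satisfies $x=\nu\bar x$, and so $x^0=\bar x(0)$.

After substituting $\nu(0)=1$, (4.1) is a linear system in $(m-r+1)(m+1)-1$ unknowns, with coefficients affine in $D$. Since $m-r+1\le\lfloor m/2\rfloor$, a maximal independent set of its equations has at most
$$\lfloor m/2\rfloor(m+1)-1\le m+(m-1)\lceil m/2\rceil$$
elements.

In both parts, the template is determined by finitely many choices of index sets and bounded integers. $\square$

**Corollary 4.1** *For all $n>m\ge1$ and $k\ge1$,*
$$\mu(\mathcal L_k)=m+(m-1)\min\{k,\lceil m/2\rceil\}.$$
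*If $k\le\lceil m/2\rceil$, then $\mu(\mathcal E_k)$ has the same value. For the class of all instances satisfying $(H_0)$, the value of $\mu$ is $m+(m-1)\lceil m/2\rceil$. These statements remain true if only affine templates are allowed.*

**Proof.** For the lower bounds, combine Theorem 2.1 with (2.3). The upper bounds follow from Theorem 4.1, because $(k+1)m-k=m+(m-1)k$ is nondecreasing in $k$. $\square$

**Remark 4.1** The template in Theorem 4.1(i) is chosen independently of the objective and describes the entire limit set. The template in part (ii) is selected using an optimal basis, so it determines the minimal size but does not give a faster algorithm. For $k>\lceil m/2\rceil$, we leave open the minimal size needed to describe the entire limit set.

## 5 Lexicographic versus extended Slater conditions

For $1\le k\le\lceil m/2\rceil$, the classes $\mathcal E_k$ and $\mathcal L_k$ require the same size. It was conjectured in [1, Remark 5.7] that the two Slater conditions are nevertheless different. The following example confirms this. It also shows that the sets $\Theta_k$ can give the wrong value for every $k$.

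**Example 5.1** Maximize $x_1$ subject to $x\in\mathbb R^4_+$ and
$$\varepsilon x_1+x_2-x_3=\varepsilon,\qquad-\varepsilon x_2+2\varepsilon x_3+x_4=0.\tag{5.1}$$

**Proposition 5.1** *(i) Example 5.1 satisfies $(H_0)$, $(H_1)$ and LS-$2$, but it satisfies ES-$k$ for no $k$. Its limiting value is $1$, whereas $x_1^0$ is unbounded above on every $\Theta_k$.*

*(ii) Order two is the least at which this can happen. If $(H_1)$ and LS-$1$ hold, then either ES-$1$ holds or $\theta(0)$ contains a strictly positive point.*

**Proof.** (i) Assumption $(H_1)$ is clear. The equations give
$$x_2=x_3+\varepsilon(1-x_1),\qquad x_4=\varepsilon\big(\varepsilon(1-x_1)-x_3\big).$$
For $\varepsilon>0$, feasibility is thus equivalent to $0\le x_1\le1$ and $0\le x_3\le\varepsilon(1-x_1)$. Hence $(H_0)$ holds and $F^*(\varepsilon)=1$. The solution $(1/2,\ 3\varepsilon/4,\ \varepsilon/4,\ \varepsilon^2/4)$ establishes LS-$2$.

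The equations of order zero are $x_2^0=x_3^0$ and $x_4^0=0$, so $J_0=\{1,2,3\}$ and ES-$0$ fails. On $\Theta_1$ we have
$$0\le x_4^1=x_2^0-2x_3^0=-x_3^0\le0.$$
Thus $x_3^0=0$ on every $\Theta_k$ with $k\ge1$. Since $3\in J_0$, ES-$k$ fails.

For each $t\ge0$, the vector $(t,\ \varepsilon(1-2t),\ -\varepsilon t,\ \varepsilon^2)$ solves (5.1) identically in $\varepsilon$. Beyond order zero, the sign constraints of $\Theta_k$ involve only the fourth coordinate. The coefficients of this vector therefore give a point of every $\Theta_k$ with $x_1^0=t$.

(ii) Suppose that $\theta(0)$ has no strictly positive point, so that $J_0\ne\{1,\dots,n\}$. Let $\hat x$ witness LS-$1$. Then $\hat x_j^1>0$ for all $j\notin J_0$. By convexity, some $u^0\in\theta(0)$ is positive on $J_0$. By $(H_1)$, it extends to a solution $u$ of the layered system of order one. For small $\delta>0$, the point $(1-\delta)\hat x+\delta u$ witnesses ES-$1$. $\square$
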